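\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HU}{\mathcal{HU}}
\newcommand{\HB}{\mathcal{HB}}

\title{Program answers and least Herbrand models,\\ one variable at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drabent proved that a query true in the least Herbrand model of a definite
program is a logical consequence of the program, provided that the language
has a non-constant function symbol absent from the program, or enough unused
constants. We give a short, self-contained proof of this theorem, which uses
neither SLD-resolution nor unification.
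\end{abstract}

\section{Introduction}

For a definite program $P$ with least Herbrand model $\M_P$, and a query $Q$,
one would like to have
\begin{equation}\label{eq}
  \M_P\models Q \quad\text{iff}\quad P\models Q .
\end{equation}
This may fail when the language has too few function symbols. If a constant
$a$ is the only one, then $p(X)$ is true in the least Herbrand model of
$\{p(a)\}$ without being a consequence of this program
\cite[Exercise 4.5]{Doets}.

For ground queries, (\ref{eq}) goes back to van Emden and Kowalski \cite{vEK}.
Maher \cite{Maher} proved it for finite programs over a language with
infinitely many constants. He also stated that one non-constant function
symbol $f$ absent from both $P$ and $Q$ is enough; a proof based on
SLD-resolution is in \cite[Lemma 2.2]{DrabentCC}. Drabent
\cite[Th.\,13]{Drabent} established a more general condition, which in
particular allows $f$ to occur in $Q$, and showed that it is in a certain
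sense necessary. We know of no other proof of his theorem in this generality.

Here the theorem is proved in full (Theorem \ref{th:main}) from the definition
of $\M_P$ and a single structural induction on terms. The main observation is
that a substitution $\{X/u\}$, with $u$ a ground term not occurring in an
atom, is undone by replacing $u$ with $X$. It does not matter whether the
\emph{symbols} of $u$ occur in the atom. So we ground an atom of $Q$ one
variable at a time, and undo the steps in reverse order. The ground atoms that
this undoing sends to consequences of $P$ form a Herbrand model of $P$, and
the theorem follows.

\paragraph{Related work.}
Turning ground terms back into variables is an old idea. For new constants, it
underlies the syntactic proof of the theorem on constants \cite{Shoenfield}.
The closest method is Groote's technique of inverted substitutions for proving
$\omega$-completeness of equational theories \cite{Groote} (see also
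\cite[Sect.\,6.1]{CFG}). It asks for a ground substitution, together with a map
that inverts it and respects the axioms. Our proof has this pattern. What we
add is the stepwise construction of such a pair under Drabent's conditions.
No result of these works is assumed below.

\paragraph{Preliminaries.}
Notation follows \cite{Apt,Drabent}. We fix a first order language without
equality, with the set $\F$ of function symbols (constants included), Herbrand
universe $\HU\neq\emptyset$ and Herbrand base $\HB$. A program is a finite or
infinite set of definite clauses, and a query is a conjunction of atoms. A
formula on either side of $\models$ stands for its universal closure. An
\emph{answer} of $P$ is a query $Q$ such that $P\models Q$.

A set $I\subseteq\HB$ is a Herbrand model of $P$ iff $B_1,\ldots,B_n\in I$
implies $H\in I$, for each ground instance $H\gets B_1,\ldots,B_n$ ($n\geq0$)
of a clause of $P$. The least such set is $\M_P$. For an atom $A$,
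$\M_P\models A$ means that all ground instances of $A$ are in $\M_P$.

Section \ref{sec:def} defines replacements, and Section \ref{sec:lemma} proves
the only lemma. Section \ref{sec:main} proves the theorem, compares the proof
with the original one, and treats necessity of the condition.

\section{Definitions}\label{sec:def}

Two notions will be used. As in \cite{Drabent}, an \emph{alien} w.r.t.\ a
program $P$ is a non-variable term whose main symbol does not occur in $P$.

For a ground term $u$ and a variable $X$, the \emph{replacement of $u$ by $X$}
is the map $r$ on terms given by
\[
  r(t)=
  \begin{cases}
    X & \text{if $t=u$},\\
    t & \text{if $t$ is a variable},\\
    g(r(t_1),\ldots,r(t_n)) & \text{if $t=g(t_1,\ldots,t_n)\neq u$, \ $n\geq0$}.
  \end{cases}
\]
A map on terms is applied to an atom argument by argument, and to a clause or
a query atom by atom.

\section{On replacements and instances}\label{sec:lemma}

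We show when a replacement undoes a substitution, and when it preserves being
an instance of a clause. The instances need not be ground.

\begin{lemma}\label{lemma}
Let $r$ be the replacement of a ground term $u$ by a variable $X$.
\begin{enumerate}
\item[\rm(i)] If $u$ does not occur in an atom $A$, then $r(A\{X/u\})=A$.
\item[\rm(ii)] If the main symbol of $u$ does not occur in a clause $C$, then
  $r$ maps each instance of $C$ to an instance of $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be an atom or a clause, and $\theta$ a substitution such that
\begin{equation}\label{eq:miss}
  t\theta\neq u \quad\text{for each non-variable term $t$ occurring in $E$.}
\end{equation}
Let $\theta'$ map each variable $Y$ of $E$ to $r(Y\theta)$. Then
$r(t\theta)=t\theta'$ for each term $t$ occurring in $E$, by induction on $t$.
For a variable this is the definition of $\theta'$, and for
$t=g(t_1,\ldots,t_n)$ condition (\ref{eq:miss}) gives
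$r(t\theta)=g(r(t_1\theta),\ldots,r(t_n\theta))=t\theta'$. Hence
$r(E\theta)=E\theta'$.

(i) Take $E=A$ and $\theta=\{X/u\}$, so that $\theta'$ is the identity. If a
non-variable term $t$ of $A$ contains $X$, then $u$ is a proper subterm of
$t\theta$; otherwise $t\theta=t\neq u$. So (\ref{eq:miss}) holds.

(ii) For $E=C$, condition (\ref{eq:miss}) holds for every $\theta$, as
$t\theta$ and $u$ have different main symbols.
\end{proof}

\section{Least Herbrand models and answers}\label{sec:main}

We first prove the sufficient condition for (\ref{eq}), and then turn to its
necessity.

\begin{theorem}[{Drabent \cite[Th.\,13]{Drabent}}]\label{th:main}
For a program $P$ and a query $Q$, assume one of the following.
\begin{enumerate}
\item[\rm(a)] Some non-constant symbol of $\F$ does not occur in $P$.
\item[\rm(b)] For each atom $A$ of $Q$, there are at least as many constants
  in $\F$ occurring in neither $P$ nor $A$ as there are distinct variables
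  in $A$.
\end{enumerate}
Then $\M_P\models Q$ iff $P\models Q$.
\end{theorem}

\begin{proof}
The ``if'' part holds as $\M_P$ is a model of $P$. Assume $\M_P\models Q$, and
let $A$ be an atom of $Q$, with variables $X_1,\ldots,X_k$. We have to show
$P\models A$.

Put $A_0=A$. For $i=1,\ldots,k$, choose a ground alien $u_i$ w.r.t.\ $P$ that
does not occur in $A_{i-1}$, and put
\[
  A_i=A_{i-1}\{X_i/u_i\}.
\]
The choice is possible: under (a) there are infinitely many ground aliens, and
under (b) we take $k$ distinct constants absent from $P$ and $A$.

Let $r_i$ be the replacement of $u_i$ by $X_i$, and let
$r=r_1\circ\cdots\circ r_k$ (so $r_k$ is applied first, and $r$ is the
identity if $k=0$). By Lemma \ref{lemma}(i), $r_i(A_i)=A_{i-1}$ for each $i$,
hence $r(A_k)=A$. The set
\[
  I=\{\,B\in\HB \mid P\models r(B)\,\}
\]
is a Herbrand model of $P$. Indeed, if $H\gets B_1,\ldots,B_n$ is a ground
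instance of a clause of $P$, then $r(H)\gets r(B_1),\ldots,r(B_n)$ is an
instance of the same clause, by Lemma \ref{lemma}(ii) applied $k$ times. So if
$P\models r(B_j)$ for all $j$, then $P\models r(H)$.

As $A_k$ is a ground instance of $A$, we have $A_k\in\M_P\subseteq I$. Thus
$P\models r(A_k)$, that is, $P\models A$.
\end{proof}

It is essential that $u_i$ be chosen absent from $A_{i-1}$, and not just from
$A$.

\begin{example}\label{ex}
Let $\F$ consist of a constant $a$ and a unary symbol $f$. Let
$P=\{p(Z,Z)\}$ and $A=p(f(X_1),X_2)$. The aliens $f(a)$ and $f^2(a)$ are
distinct and do not occur in $A$. Yet substituting them for $X_1,X_2$ gives
$p(f^2(a),f^2(a))$, which is an answer of $P$, while $A$ is not.

In the construction above, $u_1=f(a)$ gives $A_1=p(f^2(a),X_2)$, and this
rules out $u_2=f^2(a)$. With $u_2=f^3(a)$ the replacements recover $A$:
\[
  p(f^2(a),f^3(a)) \ \overset{r_2}{\longmapsto}\
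  p(f^2(a),X_2)    \ \overset{r_1}{\longmapsto}\
  p(f(X_1),X_2).
\]
\end{example}

The original proof deals with such collisions as follows. It passes from $Q$
to its \emph{generalization} $Q'$, in which the outermost occurrences of aliens
are replaced by new variables, equal aliens by equal variables and distinct
ones by distinct variables. For each atom, it finds a ground instance in which
the variables and the outermost aliens become pairwise distinct aliens. This
rests on a bound on the number of unifiers of a certain form
\cite[Lemmas 8, 9]{Drabent}. It then applies the ground case of (\ref{eq}), and
returns to $Q'$ by a generalized theorem on constants, derived from soundness
and completeness of SLD-resolution
\cite[Lemmas 3, 10, Corollaries 5, 12]{Drabent}.

The proof above needs no generalization, unifiers or derivations, and it
includes the ground case as $k=0$. Collisions are excluded by the fact that a
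term differs from its proper subterms. The sharper conclusion about $Q'$, which
the original proof obtains on the way, is not lost.

\begin{corollary}[{\cite[Lemma 10, Corollary 12]{Drabent}}]
Under condition {\rm(a)} or {\rm(b)} of Theorem \ref{th:main},
$\M_P\models Q$ iff $P\models Q'$, where $Q'$ is the generalization of $Q$.
\end{corollary}

\begin{proof}
The ``if'' part holds as $Q$ is an instance of $Q'$. For the converse, define
a map $s$ on terms. It sends each outermost alien of $Q$ to the corresponding
variable of $Q'$, leaves all other aliens and all variables unchanged, and
satisfies $s(g(t_1,\ldots,t_n))=g(s(t_1),\ldots,s(t_n))$ for each $g$ occurring
in $P$. Then $s(Q)=Q'$. Also $s(C\theta)=C\theta'$ for each $C\in P$ and each
$\theta$, where $\theta'$ maps each variable $Y$ of $C$ to $s(Y\theta)$. So in
the proof of Theorem \ref{th:main} the set $I$ may be defined with $s\circ r$
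in place of $r$. This gives $P\models s(A)$ for each atom $A$ of $Q$.
\end{proof}

For completeness we include the converse result of \cite{Drabent}. When the
atoms of $Q$ have distinct predicate symbols, no weaker assumption about the
set of function symbols of $P$ guarantees (\ref{eq}). The pigeonhole
construction below is Drabent's, with minor changes.

\begin{proposition}[{\cite[Prop.\,15]{Drabent}}]
Let $F_0\subseteq\F$, and let the atoms of a query $Q$ have pairwise distinct
predicate symbols. Suppose that both {\rm(a)} and {\rm(b)} fail when
``occurring in $P$'' is read as ``belonging to $F_0$''. Then $\M_P\models Q$
and $P\not\models Q$ for some program $P$ whose set of function symbols is
$F_0$, and which is finite if $F_0$ is.
\end{proposition}

\begin{proof}
As (a) fails, $\F\setminus F_0$ consists of constants. Let $A$ be an atom of
$Q$ violating (b). Obtain $B$ from $A$ by replacing its constants from
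$\F\setminus F_0$ with distinct new variables. Then $B$ has more variables than
$\F\setminus F_0$ has elements; in particular it has at least one. Moreover
$A=B\varphi$, where $\varphi$ maps the variables of $B$ injectively to
variables and to constants from $\F\setminus F_0$. Let $P$ consist of the facts
\begin{enumerate}
\item $B\{Y/Y'\}$, for any two distinct variables $Y,Y'$ of $B$,
\item $B\{Y/g(\vec Z)\}$, for each variable $Y$ of $B$ and each $g\in F_0$,
\item $q(\vec Z)$, for each predicate symbol $q$ of $Q$ other than that of $A$,
\end{enumerate}
where $\vec Z$ is a tuple of distinct new variables of the appropriate length.
The set of function symbols of $P$ is $F_0$, and $P$ is finite if $F_0$ is.

Consider a ground instance $B\theta$. If $Y\theta$ has its main symbol in $F_0$
for some variable $Y$ of $B$, then $B\theta$ is an instance of a fact of
kind~2. Otherwise $\theta$ maps the variables of $B$ into $\F\setminus F_0$, so
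it identifies two of them, and $B\theta$ is an instance of a fact of kind~1.
Thus $\M_P\models A$ and, by the facts of kind~3, $\M_P\models Q$.

On the other hand, $A=B\varphi$ is not an instance of any fact of $P$. Kind~1
is excluded as $\varphi$ is injective, kind~2 as no $Y\varphi$ has its main
symbol in $F_0$, and kind~3 by the predicate symbol. Take the interpretation
whose domain is the set of all terms, with the function symbols acting as term
constructors, in which exactly the instances of the facts of $P$ hold. It is a
model of $P$, and $A$ is false in it when each variable is assigned to itself.
Hence $P\not\models Q$.
\end{proof}

\section{Conclusion}

Both conditions of Drabent's theorem serve a single purpose. Whenever a
variable of an atom is to be instantiated, they supply a ground alien that does
not yet occur in the atom. Since the term does not occur there, the step can be
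undone. Since it is an alien, the undoing preserves instances of program
clauses. These two facts, together with $\M_P$ being the least Herbrand model,
prove the theorem.

\begin{thebibliography}{9}

\bibitem{Apt}
K.\,R. Apt. \emph{From Logic Programming to Prolog}. Prentice-Hall, 1997.

\bibitem{CFG}
T. Chen, W. Fokkink and R. van Glabbeek. On the axiomatizability of impossible
futures. \emph{Logical Methods in Computer Science} 11(3:17), 2015.
arXiv:1505.04985.

\bibitem{Doets}
K. Doets. \emph{From Logic to Logic Programming}. MIT Press, 1994.

\bibitem{Drabent}
W. Drabent. On definite program answers and least Herbrand models.
\emph{Theory and Practice of Logic Programming} 16(4), 2016. Statement numbers
refer to arXiv:1503.03324.

\bibitem{DrabentCC}
W. Drabent. Correctness and completeness of logic programs. \emph{ACM
Transactions on Computational Logic} 17(3), 2016. Statement numbers refer to
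arXiv:1412.8739.

\bibitem{vEK}
M.\,H. van Emden and R.\,A. Kowalski. The semantics of predicate logic as a
programming language. \emph{Journal of the ACM} 23(4):733--742, 1976.

\bibitem{Groote}
J.\,F. Groote. A new strategy for proving $\omega$-completeness applied to
process algebra. In \emph{CONCUR'90}, Lecture Notes in Computer Science 458,
314--331. Springer, 1990.

\bibitem{Maher}
M.\,J. Maher. Equivalences of logic programs. In J. Minker, editor,
\emph{Foundations of Deductive Databases and Logic Programming}, 627--658.
Morgan Kaufmann, 1988.

\bibitem{Shoenfield}
J.\,R. Shoenfield. \emph{Mathematical Logic}. Addison-Wesley, 1967.

\end{thebibliography}

\end{document}
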